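# A Critical Step Size for the Stochastic Proximal Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal sampler is correct at every step size. Its mini-batch version, the Stochastic Proximal Sampler (SPS) of Huang et al. (2024), has been analyzed only for step sizes $\eta\le 1/(2L)$, where $L$ is the smoothness of the components. We ask whether such a restriction is needed for correctness, and find a phase transition at exactly $\eta=1/L$. Let $\alpha$ be the log-Sobolev constant of the target and $\sigma^2$ the gradient variance. For fixed $\eta L<1$, the batch size needed for total variation (TV) error $\epsilon$ is $\tilde\Theta(\sigma^2/(\alpha\epsilon))$ in every dimension, which improves the known $\epsilon^{-2}$ dependence. For $\eta L>1$, it is
$$\Theta\Big(\frac{\eta L-1}{1+\alpha\eta}\cdot\frac{d}{\log d}\Big)$$
as the dimension $d$ grows, with absolute implied constants when $L\ge2\alpha$. With smaller batches, SPS can be exponentially close to TV distance one from a Gaussian target at every iteration, however small $\sigma>0$ is and however the batches are chosen. The failure is caused by sampling the mini-batch subproblem accurately, and stopping the inner sampler early removes it.

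## 1 Introduction

Many tasks in Bayesian inference and machine learning require samples from a density $p_*\propto e^{-f}$ on $\mathbb R^d$. The proximal sampler of Lee et al. (2021) produces them by alternating two steps:

- given $x$, draw $y\sim\mathcal N(x,\eta I)$;
- given $y$, draw $x$ from the density proportional to $\exp(-f(x)-\|x-y\|^2/(2\eta))$.

The second step is called the restricted Gaussian oracle (RGO). The chain preserves $p_*$ for every $\eta$. Under a log-Sobolev inequality (LSI), each iteration divides the KL divergence to $p_*$ by at least $(1+\alpha\eta)^2$ (Chen et al., 2022). Small steps are used only because they make the RGO easy to implement.

For a finite sum $f=\frac1n\sum_i f_i$, Huang et al. (2024) introduced SPS. Each iteration draws one mini-batch, substitutes its average for $f$, and samples the resulting RGO accurately. For $\eta=1/(2L)$ they prove that batches of size $\tilde O(\sigma^2/(\alpha\epsilon^2))$ give TV error $\epsilon$.

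It is natural to expect that the bound on $\eta$ is again only a matter of implementation. Indeed, the best step sizes in their experiments satisfy $\eta L\ge4$. This suggests the following question, which to our knowledge has not been studied.

> *If the mini-batch RGO can be sampled exactly, is SPS correct at every step size? How must the batch size depend on the step size?*

We show that the answer changes abruptly at $\eta=1/L$. Our contributions are as follows.

- **Small steps.** For fixed $\eta L<1$, the worst-case long-run bias is $\min\{1,\sigma^2/(\alpha b)\}$ up to logarithms, where $b$ is the batch size. This is the square of the previous bound, and it holds uniformly in time (Theorems 3.1 and 3.2).
- **Large steps.** For every $\eta L>1$, SPS can overfit its batch and miss the target entirely unless $b$ is of order $d/\log d$. We prove a matching upper bound for all LSI targets, including the dependence on $\eta$, $L$ and $\alpha$ (Theorems 4.1 and 4.2).
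- **Early stopping.** If the inner sampler is a Langevin diffusion run for a fixed time, the mini-batch error is dimension-free at every step size (Proposition 4.3).

## 2 Related Work

We discuss sampling with stochastic gradients first, and then the analogous question in optimization.

**Stochastic Gradient Samplers.** Raginsky et al. (2017) analyze stochastic gradient Langevin dynamics through Girsanov's theorem. Das et al. (2023) obtain better rates by using the cancellation that comes from averaging over the batch. Theorem 3.1 uses a cancellation of the same kind.

Chen et al. (2026) implement the RGO of $f$ itself with fresh stochastic gradients. Under bounded variance they need $\tilde O(\kappa\sqrt d\,(1+\sigma^2/(\alpha\epsilon)))$ queries, where $\kappa=L/\alpha$, and they show that $\Omega(\sigma^2/(\alpha\epsilon))$ queries are necessary. Ou and Wang (2026) give tight query bounds in fixed dimension. In these models no batch is reused, so the overfitting studied here does not arise. Our results concern batch size, and we claim no new gradient complexity. Rare, large gradient errors, which we use in Theorem 3.2, also appear in Chen et al. (2026) and Paulin and Whalley (2026).

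**Mini-batch Proximal Point Methods.** In optimization, mini-batch proximal steps have dimension-free guarantees when the quadratic term makes the subproblem strongly convex (Shalev-Shwartz et al., 2009; Wang and Srebro, 2019; Davis and Drusvyatskiy, 2018). This corresponds to $\eta L<1$.

**Overfitting in High Dimension.** The closest precedent for Theorem 4.1 is Feldman (2016), which builds on Shalev-Shwartz et al. (2009). It shows that empirical risk minimization with smooth convex losses can need $\Omega(d)$ samples, by hiding bad minimizers at the points of an exponentially large packing. We borrow that idea. Here the hidden regions must outweigh a Gaussian of entropy $\Theta(d)$, the gradient variance must stay bounded, and the construction must work for every $\eta L>1$. We meet these requirements with overlapping balls, as in list decoding, and the regularization of Lasry and Lions (1986).

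## 3 Framework

This section fixes the setting and treats small steps. Table 1 summarizes the results. All proofs are in the appendices.

| Result | Step size | Batch size | Statement |
|---|---|---|---|
| Huang et al. (2024) | $\eta L=1/2$ | $\tilde O(\sigma^2/(\alpha\epsilon^2))$ | sufficient at a chosen iteration |
| Theorem 3.1 | fixed $\eta L<1$ | $O(\sigma^2\log(2/\epsilon)/(\alpha\epsilon))$ | sufficient at all late iterations |
| Theorem 3.2 | fixed $\eta L<1$ | $\Omega(\sigma^2/(\alpha\epsilon\log^2\kappa))$ | necessary for large $\kappa$, small $\epsilon$ |
| Theorem 4.1 | $\eta L>1$ | $\Omega(\Gamma d/\log d)$ | necessary from any start |
| Theorem 4.2 | $\eta L>1$ | $O(\Gamma d/\log d)$ | sufficient from a warm start |

*Table 1: Batch sizes for TV error $\epsilon$, with $\Gamma=(\eta L-1)/(1+\alpha\eta)$. In the last two rows, $\kappa\ge2$ and $d\to\infty$ with the other parameters fixed.*

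### 3.1 Notations and Assumptions

For a measure $\nu$, write $\nu(\phi)=\int\phi\,d\nu$ and $\nu(\phi;E)=\int_E\phi\,d\nu$. The symbols $\mathbb E_i$ and $\mathbb P_i$ refer to a uniform index $i\in[n]$. An *instance* is a finite sum satisfying the three assumptions of Huang et al. (2024).

- **[A1]** Each $\nabla f_i$ is $L$-Lipschitz.
- **[A2]** $p_*$ satisfies the LSI $\mathrm{Ent}_{p_*}(\phi^2)\le\frac2\alpha\,p_*(\|\nabla\phi\|^2)$.
- **[A3]** $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

We take $\sigma>0$ and $\alpha\le L$. A batch $B$ is a list of $b$ independent uniform indices. A subscript $B$ denotes the average over this list, so $f_B=\frac1b\sum_{i\in B}f_i$. Put
$$h_i=f_i-f-p_*(f_i-f).$$
At every point, $\mathbb E_Bh_B=0$ and $\mathbb E_B\|\nabla h_B\|^2\le\sigma^2/b$. Each $h_i$ is $\sigma\sqrt n$-Lipschitz, so all densities below are normalizable by Lemma D.2.

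### 3.2 Stochastic Proximal Sampler with Small Steps

The full and mini-batch RGOs are
$$R_y(dx)\propto e^{-f(x)-\|x-y\|^2/(2\eta)}dx,\qquad R^B_y(dx)\propto e^{-h_B(x)}R_y(dx).$$

> **Algorithm 1 (SPS with an exact inner sampler).** Draw $x_0\sim p_0$. For $k=0,1,\dots$, draw $y_k\sim\mathcal N(x_k,\eta I)$, draw a fresh batch $B_k$, and draw $x_{k+1}\sim R^{B_k}_{y_k}$.

Let $p_k$ be the law of $x_k$, and let $H_0=\mathrm{KL}(p_0\|p_*)$.

**Theorem 3.1.** *Suppose [A1]–[A3] hold and $\theta=\eta L<1$. Let $\beta=\frac{\sigma^2}{2(1-\theta)\alpha b}$. For all integers $0\le T\le K$,*
$$\mathrm{TV}(p_K,p_*)\le\alpha\eta T\beta+(1+\alpha\eta)^{-T}\sqrt{\frac{H_0}{2(1+\alpha\eta)^{K-T}}+\frac{4\beta}{(1-\theta)^2}}.$$

Fix $\theta$ and take $T$ of order $\kappa\log(2/\epsilon)$. The error is then at most $\epsilon$ whenever
$$b\ge C_\theta\frac{\sigma^2}{\alpha\epsilon}\log\frac2\epsilon\qquad\text{and}\qquad K\ge C_\theta\,\kappa\log\frac{2+H_0}\epsilon .$$
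In comparison, the mini-batch term in Theorem 3.1 of Huang et al. (2024) is $\sqrt{K\eta\sigma^2/(2b)}$, which grows with $K$. The next result shows that our batch size is optimal up to logarithms.

**Theorem 3.2.** *Fix $\theta=\eta L\in(0,1)$. There are $c_\theta,\kappa_\theta>0$ such that, for all $\kappa\ge\kappa_\theta$, $\sigma>0$ and $b\ge1$, some one-dimensional instance satisfies*
$$\limsup_{K\to\infty}\mathrm{TV}(p_K,p_*)\ge c_\theta\min\Big\{1,\frac{\sigma^2}{\alpha b\log^2\kappa}\Big\}\qquad\text{for every }p_0 .$$

Appending independent Gaussian coordinates gives the same bound in any dimension.

## 4 SPS with Large Steps

In this section $\eta\in(1/L,\infty]$, and
$$m=\alpha+\frac1\eta,\qquad\Gamma=\frac{L-1/\eta}{m}.$$
When $\eta=\infty$, all terms with a negative power of $\eta$ are dropped. Then $R_y=p_*$, $R_y^B\propto e^{-f_B}$ and $\Gamma=\kappa$.

### 4.1 Accurate Inner Samplers

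**Theorem 4.1.** *Fix $0<\alpha<L$, $\sigma>0$ and $\eta\in(1/L,\infty]$. The constant*
$$c_*=\sup_{0<q\le1}\ \frac1{2q}\log\Big[\frac{L+\alpha}{2L}\Big(1+q\,\frac{L-\alpha}{m}\Big)\Big]$$
*is positive, and $c_*>\Gamma/20$ if $\kappa\ge2$. Let $0<c<c_*$. For all large $d$ there is an instance with $n=d^2$ and $p_*=\mathcal N(0,I/\alpha)$ such that*
$$R^B_y\big(\|x\|^2\le2d/\alpha\big)\le e^{-2d}$$
*for every $y\in\mathbb R^d$ and every list $B$ of at most $cd/\log d$ indices. For such batch sizes, every $p_0$ and every $K\ge1$,*
$$\mathrm{TV}(p_K,p_*)\ge1-2e^{-d/7}.$$

On this instance the full-batch RGO is Gaussian, yet one step of SPS destroys even an exact sample from $p_*$. The conclusion holds for every batch, so reshuffling and adaptive selection do not help. It also covers the inexact inner samplers of Huang et al. (2024). By Lemma D.4, an output law with KL divergence at most $\delta$ from $R_y^B$ gives the ball mass at most $(\delta+\log2)/(2d)$.

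The order $d/\log d$ can be understood as follows. At any one location, [A3] allows a fraction $1/d$ of the components to have a well of width $\sqrt d$ and depth of order $d$. A batch consists entirely of those components with probability about $d^{-b}$. There are $e^{\Theta(d)}$ essentially different locations, so some location attracts the batch when $b\log d\lesssim d$.

No instance requires a larger order.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Fix $L,\alpha,\sigma$ and $\eta\in(1/L,\infty]$. There is a sequence $\delta_d\to0$ such that, for every instance in dimension $d$ and every $b\ge C\Gamma d/\log d$,*
$$\mathbb E_{y,B}\,\mathrm{TV}(R^B_y,R_y)\le\delta_d,\qquad y\sim p_**\mathcal N(0,\eta I).$$
*Consequently, whenever $1\le K<1/\delta_d$,*
$$\mathrm{TV}(p_K,p_*)\le(1+\alpha\eta)^{-K}\sqrt{H_0/2}+\frac{H_0+\log2}{\log(1/(K\delta_d))}.$$

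For fixed $K$ and $H_0$ the last term vanishes as $d\to\infty$, and SPS recovers the full-batch guarantee. For large $d$, a start with $H_0\le1$ can be prepared by SPS itself, using $\eta=1/(2L)$ and the same $b$; see (2) below.

Together, the two theorems give the critical batch size $\Theta(\Gamma d/\log d)$. Its coefficient vanishes linearly as $\eta\downarrow1/L$. At $\eta=\infty$ they answer a question about subsampling: in the worst case, $\Theta(\kappa d/\log d)$ components are necessary and sufficient for the Gibbs measure of $f_B$ to approximate $p_*$ in TV.

### 4.2 Early-stopped Inner Samplers

Now replace the draw from $R^{B_k}_{y_k}$ by its Langevin diffusion,
$$dz_s=-\big(\nabla f_{B_k}(z_s)+(z_s-y_k)/\eta\big)\,ds+\sqrt2\,dW_s,\qquad x_{k+1}=z_t.$$
The law of $z_0$ may depend on $(x_k,y_k)$ but not on $B_k$.

**Proposition 4.3.** *Suppose [A1] and [A3] hold. For every $\eta$, the output after $K$ iterations is within TV distance $Kt\sigma^2/(4b)$ of the output of the same method run with the full batch.*

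Apply this to the instance of Theorem 4.1, with $z_0=x_k$ and $t=1/m$. The full-batch method is a Gaussian autoregression with stationary law $p_*$ and coefficient $1-(1-e^{-1})\alpha/m$. From $x_0=0$ it reaches error $\epsilon$ in $O(\frac m\alpha\log\frac d\epsilon)$ iterations. Hence $b=O(\frac{\sigma^2}{\alpha\epsilon}\log\frac d\epsilon)$ suffices. With the same batch size and large $d$, letting $t\to\infty$ drives the error to nearly one.

## 5 Conclusion

For SPS with an accurate inner sampler, the step size is a matter of correctness. Below $1/L$, the required batch size is $\tilde\Theta(\sigma^2/(\alpha\epsilon))$ in every dimension. Above $1/L$, it is $\Theta(\Gamma d/\log d)$.

The large-step results are worst-case and asymptotic in $d$, and we have not optimized their constants. At $\eta=1/L$ exactly, Theorem 4.2 with a slightly larger $L$ shows that any fixed positive multiple of $d/\log d$ suffices. We do not know whether a dimension-free batch suffices at that single value.

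## Appendix A. Small Steps and Early Stopping

**Lemma A.1.** *Let $\nu$ and $\nu^B$ be probability measures with $\mathbb E_B\log\frac{d\nu^B}{d\nu}\ge-D$ almost everywhere. Then $\mathrm{TV}(\mathbb E_B\nu^B,\nu)\le D$.*

*Proof.* Jensen's inequality gives $\mathbb E_B\nu^B\ge e^{-D}\nu$, and $1-e^{-D}\le D$. ∎

**Proof of Theorem 3.1.** Let $\lambda=1/\eta-L$ and $D=\sigma^2/(2\lambda b)=\alpha\eta\beta$. Both $R_y$ and $R_y^B$ are $\lambda$-strongly log-concave. Since $\mathbb E_Bh_B=0$, at every $x$ we have
$$\mathbb E_B\log\frac{dR_y^B}{dR_y}(x)=-\mathbb E_B\log R_y(e^{-h_B})=-\mathbb E_B\mathrm{KL}(R_y\|R_y^B)\ge-D,$$
where the last step is Lemma D.1. Lemma A.1 gives
$$\mathrm{TV}(\mathbb E_BR_y^B,R_y)\le D\qquad\text{for every }y.\tag{1}$$

Next we bound the KL divergence in the other direction. By Lemma D.1, $W_2(R_y,R_y^B)\le\lambda^{-1}\|\nabla h_B\|_{L^2(R_y)}$. Since $\nabla h_B$ is $2L$-Lipschitz,
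$$\|\nabla h_B\|_{L^2(R_y^B)}\le\Big(1+\frac{2L}\lambda\Big)\|\nabla h_B\|_{L^2(R_y)}\le\frac2{1-\theta}\|\nabla h_B\|_{L^2(R_y)}.$$
A second use of Lemma D.1 gives $\mathbb E_B\mathrm{KL}(R_y^B\|R_y)\le4D/(1-\theta)^2$. The chain rule, convexity of KL and Lemma D.3 now yield
$$\mathrm{KL}(p_{k+1}\|p_*)\le\frac{\mathrm{KL}(p_k\|p_*)}{1+\alpha\eta}+\frac{4D}{(1-\theta)^2}.$$
As $\alpha\eta<1$, iteration gives
$$\mathrm{KL}(p_k\|p_*)\le\frac{H_0}{(1+\alpha\eta)^k}+\frac{8\beta}{(1-\theta)^2}.\tag{2}$$

Let $\tilde p$ be the law obtained from $p_{K-T}$ by $T$ full-batch iterations. By (1), $\mathrm{TV}(p_K,\tilde p)\le TD$. Lemma D.3, (2) and Pinsker's inequality bound $\mathrm{TV}(\tilde p,p_*)$ by the second term of the theorem. ∎

**Proof of Proposition 4.3.** Fix $(x_k,y_k)$. Let $P^B$ and $P$ be the inner path laws with batch $B$ and with the full batch. Since $\nabla h_B$ is bounded, Girsanov's theorem gives, under $P$,
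$$\log\frac{dP^B}{dP}=-\frac1{\sqrt2}\int_0^t\langle\nabla h_B(z_s),dW_s\rangle-\frac14\int_0^t\|\nabla h_B(z_s)\|^2ds.$$
The average of this expression over $B$ is at least $-t\sigma^2/(4b)$. Apply Lemma A.1 and sum over the $K$ iterations. ∎

**Proof of Theorem 3.2.** Rescale so that $L=1$ and $\eta=\theta$. This preserves $\kappa$ and $\sigma^2/\alpha$. Define $a$ by $8a^2e^{a^2+2}=\kappa$. We may assume that $a$ is large in terms of $\theta$.

*The target.* Let $f(x)=F(x)-x/(2a)$, where
$$F(x)=a^2-\tfrac12x^2\quad(|x|\le a),\qquad F(x)=\tfrac12(|x|-2a)^2\quad(|x|\ge a).$$
Then $f'$ is 1-Lipschitz. The function $F_0(x)=\frac12(|x|-2a)_+^2-\cos\frac x{2a}$ is $\frac1{8a^2}$-strongly convex, and $F-F_0$ has oscillation at most $a^2+2$. By Lemmas D.1 and D.2, [A2] holds with $\alpha=1/\kappa$. As $a\to\infty$, $p_*$ is within $o(1)$ in TV of
$$\omega\,\mathcal N(2a,1)+(1-\omega)\,\mathcal N(-2a,1),\qquad\omega=\frac{e}{e+e^{-1}}\in(0.88,0.89).$$

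*The full-batch chain rarely crosses zero.* Run it in stationarity. The pairs $(x_0,y_0)$ and $(x_1,y_0)$ have the same law, and $F(x)\ge a^2-x^2/2$ everywhere. Therefore
$$\mathbb P(x_0\le0<x_1)\le\mathbb P(x_0\le0<y_0)+\mathbb P(y_0\le0<x_1)\le p_*(e^{-x^2/(2\theta)})\le C_\theta e^{-a^2}.$$
Set $T=\lfloor e^{a^2}/(100C_\theta)\rfloor$ and $\phi_j(y)=\mathbb P(x_j>0\mid y_0=y)$. Both steps of the sampler have monotone likelihood ratios, so $\phi_j$ is nondecreasing. For $1\le j\le T$,
$$0.01\ge\mathbb P(x_0\le0<x_j)\ge\phi_j(-3a)\,\mathbb P(x_0\le0,\ y_0\ge-3a)\ge0.1\,\phi_j(-3a).$$
Thus $\phi_j(-3a)\le0.1$.

*The components.* Let $Z=6ab/\theta$ and $n=\lceil\max\{2Z^2/\sigma^2,20Tb\}\rceil$. Set $f_1=f+Zx$, $f_2=f-Zx$, and $f_i=f$ for $i\ge3$. Then [A1] and [A3] hold. A batch with exactly one entry in $\{1,2\}$ has $R_y^B=R_{y\mp6a}$.

Start SPS from $p_*$. Let $N$ count the entries in $\{1,2\}$ among the first $T$ batches, and let $\lambda=\mathbb EN=2Tb/n\le0.1$. Given $N=0$, we have $x_T\sim p_*$. Given $N=1$, the shift is $-6a$ with probability $1/2$, and it is applied to a stationary $y$, which is at most $3a$ with probability $1-o(1)$. Hence $\mathbb P(x_T>0\mid N=1)\le0.56$, whereas $p_*(x>0)\ge0.87$. It follows that
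$$\mathrm{TV}(\mathrm{law}(x_T),p_*)\ge0.3\,\mathbb P(N=1)-\mathbb P(N\ge2)\ge0.3\lambda(1-\lambda)-\lambda^2/2\ge\lambda/5 .$$

For any $p_0$ and $K$, data processing bounds the left side by $\mathrm{TV}(p_K,p_*)+\mathrm{TV}(p_{K+T},p_*)$. So the limit superior in the theorem is at least $\lambda/10$. Finally,
$$\lambda\ge\min\Big\{\frac1{20},\frac{Tb\sigma^2}{2Z^2}\Big\}\ge c'_\theta\min\Big\{1,\frac{\kappa\sigma^2}{a^4b}\Big\},$$
and $a^2\le\log\kappa$. ∎

## Appendix B. The Lower Bound for Large Steps

The first lemma is the usual random coding argument for multiple packings. The second is a Lasry–Lions envelope.

**Lemma B.1.** *Fix $\varrho>1$ and $\tau<\log\varrho$. There is an integer $J$ such that the following holds for all large $d$ and all $N\le e^{\tau d}$. There are points $z_1,\dots,z_N$ with $1<\|z_j\|\le\varrho$ such that no point of $\mathbb R^d$ lies in more than $J$ of the closed unit balls around them.*

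*Proof.* Choose $\delta>0$ with $\tau+\log(1+\delta)+2\delta\le\log\varrho$. Draw the points independently and uniformly from the annulus. For large $d$, a fixed ball of radius $1+\delta$ contains a given point with probability at most $2((1+\delta)/\varrho)^d$. So it contains $J$ or more points with probability at most $(2e^{-2\delta d})^J\le e^{-\delta dJ}$.

The ball of radius $\varrho+1$ has a $\delta$-net with at most $(1+2(\varrho+1)/\delta)^d$ points. Every unit ball containing some $z_j$ lies in a ball of radius $1+\delta$ centered on this net. A union bound proves the claim for a large constant $J$. ∎

**Lemma B.2.** *Let $O$ be a bounded open set, let $U,W>0$, and put $a=UW/(U+W)$. The function*
$$w(x)=\inf_z\Big\{\frac U2\|x-z\|^2-\frac a2\,\mathrm{dist}(z,O^c)^2\Big\}$$
*has a Lipschitz gradient, with $-WI\preceq\nabla^2w\preceq UI$ almost everywhere. Also $w\le0$, and $w$ and $\nabla w$ vanish outside $O$.*

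*Proof.* The function $w-\frac U2\|\cdot\|^2$ is an infimum of affine functions, so it is concave. Moreover,
$$w(x)+\frac W2\|x\|^2=\inf_z\Big\{\frac{\|(U+W)x-Uz\|^2}{2(U+W)}+\frac a2\sup_{v\notin O}\big(2\langle z,v\rangle-\|v\|^2\big)\Big\}.$$
The expression in braces is jointly convex in $(x,z)$, so the left side is convex. These two facts give the smoothness claim.

Taking $z=x$ shows $w\le0$. If $x\notin O$, then $\mathrm{dist}(z,O^c)\le\|x-z\|$ and $a<U$, so $w(x)=0$. Such an $x$ maximizes $w$, and hence $\nabla w(x)=0$. ∎

**Proof of Theorem 4.1.**

*The constant.* Let $Q(q)$ be the expression in square brackets in the definition of $c_*$. Expanding gives $Q(1)=1+\frac{L-\alpha}{2L}\Gamma>1$, so $c_*>0$. Suppose $\kappa\ge2$. If $\Gamma\le6$, then $c_*\ge\frac12\log(1+\Gamma/4)>\Gamma/20$. If $\Gamma>6$, then $(L-\alpha)/m\ge\Gamma/2$ gives $Q(6/\Gamma)\ge2$, so $c_*\ge\Gamma\log(2)/12>\Gamma/20$.

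*Parameters.* Choose $q\in(0,1]$ and $\varrho$ with $qc<\log\varrho$ and $\varrho^2<Q(q)$. Put
$$U=L-\alpha-\varepsilon,\quad W=L+\alpha-\varepsilon,\quad a=\frac{UW}{U+W},\quad\gamma=\frac q2\Big(a-\frac{Um\varrho^2}{qU+m}\Big).$$
At $\varepsilon=0$, the inequality $\gamma>0$ is equivalent to $\varrho^2<Q(q)$. Fix a small $\varepsilon>0$ for which $U$ and $\gamma$ are positive. Let $r=A\sqrt d$, where the constant $A$ is chosen at the end. None of these constants depends on $d$.

*The instance.* Let $n=d^2$ and $k=\lceil qcd/\log d\rceil$. Then $\log\binom nk\le k\log(en/k)=(qc+o(1))d$. Lemma B.1, scaled by $r$, assigns a center $z_S$ to each $k$-subset $S\subset[n]$. These centers satisfy $r<\|z_S\|\le\varrho r$, and the closed balls of radius $r$ around them overlap at most $J$ times.

Let $O_i$ be the union of the open balls with $i\in S$. Let $w_i$ be the function given by Lemma B.2 for $O_i$, and let $\bar w=\frac1n\sum_iw_i$. Define
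$$f_i(x)=\frac\alpha2\|x\|^2+w_i(x)-\bar w(x).$$
The target is $\mathcal N(0,I/\alpha)$, so [A2] holds.

Each $O_i$ avoids the origin and lies within distance $(\varrho+1)r$ of it. Hence $f_i(0)=0$, $\nabla f_i(0)=0$, and $|w_i|+\|\nabla w_i\|^2=O(d)$ uniformly. Every point has a neighborhood meeting at most $Jk$ of the sets $O_i$, and $Jk/n=O(1/(d\log d))$. Therefore, uniformly on $\mathbb R^d$,
$$\|\nabla^2\bar w\|=o(1),\qquad|\bar w|=o(1),\qquad\mathbb E_i\|\nabla w_i\|^2=O(1/\log d).$$
For large $d$, the first bound gives $-LI\preceq\nabla^2f_i\preceq LI$, which is [A1]. The third gives [A3].

*Every batch has a deep well.* Let $B$ have $b\le cd/\log d$ entries. Choose a $k$-subset $S$ containing its first $\min\{k,b\}$ entries, which form at least a fraction $q$ of $B$. Every $w_i$ is nonpositive, and for $i\in S$ we have $w_i(u)\le\frac U2\|u-z_S\|^2-\frac a2r^2$. At $u_B=\frac{qU}{qU+m}z_S$ this gives
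$$f_B(u_B)+\frac{\|u_B\|^2}{2\eta}\le\frac m2\|u_B\|^2+\frac{qU}2\|u_B-z_S\|^2-\frac{qa}2r^2+o(1)\le-\gamma r^2+o(1).\tag{3}$$

*The bulk loses its mass.* Let $G$ be the centered ball of radius $s=\sqrt{2d/\alpha}$. Write $R_y^B\propto e^{-g}$, with
$$g(x)=f_B(x)+\frac{\|x\|^2}{2\eta}-\frac{\langle x,y\rangle}\eta.$$
We have $g(0)=0$, and $\nabla g$ is $2L$-Lipschitz. So $g(x+u)-g(x)\le g(u)+2Ls\|u\|$ for all $x\in G$ and all $u$. Comparing $G$ with its translate $G+u$ gives
$$\log R_y^B(G)\le g(u)+2Ls\|u\|.$$

If $\|y\|/\eta\ge4Ls$, take $u=sy/\|y\|$. The right side is at most $Ls^2-4Ls^2+2Ls^2\le-2d$. Otherwise take $u=u_B$. By (3), the right side is at most $-\gamma r^2+6L\varrho sr+o(1)$, which is below $-2d$ for a large constant $A$.

This proves the first claim, and hence $p_K(G)\le e^{-2d}$ for $K\ge1$. The chi-square tail bound gives $p_*(G^c)\le(2/e)^{d/2}\le e^{-d/7}$, which proves the second. ∎

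## Appendix C. The Upper Bound for Large Steps

The aim is to show that $e^{-h_B}$ is close to $1$ in $L^1(R_y)$. The main work is to bound a slightly higher moment of $e^{-h_B}$ subexponentially. That bound allows us to discard exponentially rare sets.

### C.1 Setup

Take $C=4\cdot10^6$, and rescale space so that $m=1$. Then $\Gamma=L-1/\eta$ and $\Gamma\le L\le\Gamma+1$.

Consider an arbitrary sequence of instances and admissible batch sizes, one for each $d$. It suffices to prove that $\mathrm{TV}(R_y^B,R_y)\to0$ in probability along this sequence. "W.h.p." means with probability tending to one over $(y,B)$. Constants in $O(\cdot)$ depend only on $L,\alpha,\sigma,\eta$, and $d$ is assumed large. Set
$$M=\tfrac14\,b\log d\ge10^6\,\Gamma d,\qquad r_0^2=\frac M{100\Gamma}\ge10^4d,\qquad\mathcal R=\{2^sr_0:s=1,2,\dots\}.$$

Let $X\sim p_*$ and $y=X+\sqrt\eta\,\xi$, with $\xi$ an independent standard Gaussian. Then $\mu:=R_y$ is the law of $X$ given $y$. For $c(y)=\alpha\mathbb EX+y/\eta$ we have
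$$X-c(y)=\alpha(X-\mathbb EX)-\xi/\sqrt\eta.$$
**For each $y$, we place the origin at $c(y)$.** Let $\mathbb B_r$ be the ball of radius $r$ around it. Lemma D.2 and $\alpha+1/\eta=1$ give the first bound below. The second follows by averaging over $v\sim\mathcal N(0,I/2)$.
$$\mathbb E\,\mu(e^{\langle v,x\rangle})\le e^{\|v\|^2/2},\qquad\mathbb E\,\mu(e^{\|x\|^2/4})\le2^{d/2}.\tag{4}$$

Let $V=(\mathbb E_ih_i^2)^{1/2}$. By [A3], $V$ is $\sigma$-Lipschitz. By Lemma D.2, for some $c_0=c_0(\alpha,\sigma)>0$,
$$p_*(V^2)\le\sigma^2/\alpha,\qquad p_*(e^{c_0V^2})=O(1).\tag{5}$$
Since $V(0)\le V(x)+\sigma\|x\|$, (4) and (5) show that w.h.p. $V(0)\le2\sigma r_0$. This event depends only on $y$, and we assume it in the four lemmas below. On it, $V\le3\sigma r$ on $\mathbb B_r$ for every $r\ge r_0$.

Finally, let $\lambda=1+\Gamma/(2L)\in(1,3/2]$ and $u_i=\lambda h_i$. Each $\nabla u_i$ is $3L$-Lipschitz. Define
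$$\nu_{v,r}(dx)\propto\mathbf 1_{\mathbb B_r}(x)\,e^{-2\Gamma\|x\|^2+\langle v,x\rangle}\mu(dx),\qquad A_i(v,r)=\max\{0,\log\nu_{v,r}(e^{-u_i})\}.$$

### C.2 Moment Bounds

**Lemma C.1.** *Uniformly in $v$, $r\ge r_0$ and $t>0$,*
$$\mathbb E_iA_i(v,r)=O(r),\qquad\mathbb P_i\big(A_i(v,r)>t\big)=O(r^2/t^2+1/t).$$

*Proof.* Write $\nu=\nu_{v,r}$. The potential of $e^{-u_i}\mu$ is $f_i+\|x-y\|^2/(2\eta)+(\lambda-1)h_i$, up to a constant. Its Hessian is at least $-2\Gamma I$. So $e^{-u_i}\nu$, once normalized, is $2\Gamma$-strongly log-concave on $\mathbb B_r$. Lemma D.1 gives
$$\nu(u_i)+\log\nu(e^{-u_i})\le\frac1{4\Gamma}\,\nu(\|\nabla u_i\|^2).$$
Now $\mathbb E_i[\nu(u_i)^2]\le\lambda^2\nu(V^2)=O(r^2)$ and $\mathbb E_i\nu(\|\nabla u_i\|^2)\le\lambda^2\sigma^2$. The claims follow from the Cauchy–Schwarz and Markov inequalities. ∎

**Lemma C.2.** *Fix $q>0$. For each $r\in\mathcal R$, suppose we are given at most $e^{qM}$ subsets of $[n]$, independent of $B$, each containing a fraction $O(r^{-2})$ of the indices. Then w.h.p. none of these sets contains more than $qb$ entries of $B$.*

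*Proof.* For one set at radius $r=2^sr_0\ge2^s\sqrt d$, the failure probability is at most
$$2^b\,\big(O(r^{-2})\big)^{qb}\le r^{-qb}\le2^{-sqb}e^{-2qM}.$$
Sum over the sets and over $s$. ∎

**Lemma C.3 (the central ball).** *Let $\mu_0$ be $\mu$ conditioned on $\mathbb B_{r_0}$. W.h.p.,*
$$\sum_{i\in B}\mu_0(e^{-u_i})\le e^{M/2}\qquad\text{and}\qquad\mu_0(e^{-u_B})\le e^{M^{4/5}}.$$

*Proof.* We have $\mu_0(e^{-u_i})\le\exp(2\Gamma r_0^2+A_i(0,r_0))$, and $2\Gamma r_0^2=M/50$. By Lemma C.1, some $i\in B$ has $A_i(0,r_0)>M/5$ with probability $O(b/M)=O(1/\log d)$. Otherwise the sum is at most $be^{0.22M}\le e^{M/2}$. This proves the first claim.

For the second, observe $x\sim\mu_0$ through the channel $z\sim\gamma_x=\mathcal N(x,I/(4\Gamma))$. Let $\rho$ be the law of $z$. The conditional law of $x$ given $z$ is $\nu_z:=\nu_{4\Gamma z,r_0}$. Write $A_i(z)=A_i(4\Gamma z,r_0)$, and let
$$E=\Big\{z:\max_{i\in B}A_i(z)>M\Big\}.$$
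Since $\int\nu_z(e^{-u_i})\rho(dz)=\mu_0(e^{-u_i})$, the first claim and Markov's inequality give $\rho(E)\le e^{-M/2}$.

For every $x\in\mathbb B_{r_0}$, convexity gives $\mathrm{KL}(\gamma_x\|\rho)\le2\Gamma(2r_0)^2=0.08M$. Lemma D.4 then gives $\gamma_x(E)\le1/2$. Using this and Hölder's inequality,
$$\begin{aligned}\mu_0(e^{-u_B})&\le2\int e^{-u_B(x)}\gamma_x(E^c)\,\mu_0(dx)=2\int_{E^c}\nu_z(e^{-u_B})\,\rho(dz)\\&\le2\int\exp\Big(\frac1b\sum_{i\in B}\min\{A_i(z),M\}\Big)\rho(dz).\end{aligned}$$

The measure $\rho$ does not depend on $B$. For $0\le t\le M/b$ we have $e^t\le1+te^{M/b}=1+td^{1/4}$. By independence and Lemma C.1, the last integral has expectation over $B$ at most $\exp(O(d^{1/4}r_0))=\exp(O(M^{3/4}))$. Markov's inequality completes the proof. ∎

**Lemma C.4 (the outer shells).** *W.h.p., $\mu(e^{-u_B};\|x\|>r_0)\le1$.*

*Proof.* Let $S_r=\mathbb B_r\setminus\mathbb B_{r/2}$. We show that w.h.p., for all $r\in\mathcal R$,
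$$\mu(e^{-u_B};S_r)\le\exp(-\min\{\Gamma,1/100\}\,r^2).$$
Summing over $r$ then proves the lemma. We use the following consequence of Markov's inequality: if $Z_r\ge0$ has mean $O(r)$ and $\varepsilon>0$ is fixed, then w.h.p. $Z_r\le\varepsilon r^2$ for all $r\in\mathcal R$. This holds because $\sum_{r\in\mathcal R}1/r\to0$.

**Case $\Gamma\le10^{-3}$.** Let $N=\lfloor1/(1000\Gamma)\rfloor$ and $\tau=1/N\in[1000\Gamma,2000\Gamma]$. Split the coordinates into $N$ blocks of size at most $2\tau d$. Let $\mathcal V$ be the union of $\frac12$-nets of the unit spheres of these blocks, chosen so that $|\mathcal V|\le N5^{2\tau d}\le e^{4\tau d}$.

Some block carries at least a fraction $\tau$ of $\|x\|^2$. Hence, with $t=\sqrt\tau\,r/4$, the shell $S_r$ is covered by the caps
$$S_{r,v}=\{x\in\mathbb B_r:\langle v,x\rangle\ge t\},\qquad v\in\mathcal V.$$
W.h.p. the following hold for all $r\in\mathcal R$ and $v\in\mathcal V$.

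1. $\frac1b\sum_{i\in B}A_i(0,r)\le\Gamma r^2$, by Lemma C.1.
2. $\mu(e^{t\langle v,x\rangle})\le|\mathcal V|e^{t^2/2+\Gamma r^2}$, by (4), Markov's inequality and a union bound.
3. At least half of the entries of $B$ satisfy $A_i(tv,r)\le\Gamma r^2$. This follows from Lemmas C.1 and C.2 with $q=1/2$, since $|\mathcal V|\le e^{8000\Gamma d}\le e^{M/2}$.

Every $i$ satisfies $\mu(e^{-u_i};S_{r,v})\le e^{2\Gamma r^2+A_i(0,r)}$. The entries in item 3 also satisfy
$$\mu(e^{-u_i};S_{r,v})\le e^{2\Gamma r^2-t^2+A_i(tv,r)}\,\mu(e^{t\langle v,x\rangle})\le|\mathcal V|\,e^{4\Gamma r^2-t^2/2}.$$
Apply Hölder's inequality on each cap and sum over the caps:
$$\mu(e^{-u_B};S_r)\le|\mathcal V|^2e^{5\Gamma r^2-t^2/4}\le\exp\big(8\tau d+5\Gamma r^2-\tau r^2/64\big)\le e^{-\Gamma r^2}.$$
The last step uses $d\le10^{-4}r^2$ and $\Gamma\le10^{-3}\tau$.

**Case $\Gamma>10^{-3}$.** Here $L\le1001\Gamma$. Fix $J\ge1$ with $\frac32L4^{-J}\le\frac1{100}$. For $1\le j\le J$, take a $2^{-j}r$-net $\mathcal N_j\subset\mathbb B_r$ of size at most $(1+2^{j+1})^d\le e^{2jd}$.

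Put $\zeta_i(z)=|u_i(z)|+r\|\nabla u_i(z)\|$. Then $\mathbb E_i\zeta_i(z)^2=O(r^2)$ on $\mathbb B_r$. Call $i$ *bad at $z$* if $\zeta_i(z)>r^2/100$; a fraction $O(r^{-2})$ of the indices is bad at each $z$. Apply Lemma C.2 at each level with $q_j=2j/(10^6\Gamma)$, noting that $2jd\le q_jM$. W.h.p., for all $r$ and $j$, at most $q_jb$ entries of $B$ are bad at any point of $\mathcal N_j$. Also w.h.p., $\frac1b\sum_{i\in B}\zeta_i(0)\le r^2/100$ for all $r$.

Fix $x\in\mathbb B_r$. Let $z_0=0$, and let $z_j$ be a nearest point of $\mathcal N_j$. Smoothness gives
$$|u_i(x)|\le\zeta_i(z_j)+\tfrac32L4^{-j}r^2,\qquad0\le j\le J.$$
If $i$ is bad at none of $z_1,\dots,z_J$, use this bound at level $J$. If it is first bad at $z_j$, use it at level $j-1$. Averaging over $B$ and using $\sum_{j\ge1}j4^{1-j}=16/9$,
$$|u_B(x)|\le\frac{3r^2}{100}+\frac32Lr^2\sum_{j=1}^Jq_j4^{1-j}\le\frac{r^2}{25}.$$
By (4), $\mathbb E\mu(S_r)\le2^{d/2}e^{-r^2/16}$. So w.h.p. $\mu(S_r)\le e^{-r^2/20}$ for all $r\in\mathcal R$. Hence $\mu(e^{-u_B};S_r)\le e^{-r^2/100}$. ∎

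### C.3 Proof of Theorem 4.2

Define the exceptional set
$$F=\{x:\|x\|>r_0\}\cup\Big\{x:\max_{i\in B}\,(-u_i(x))>M\Big\}.$$

*On $F$.* By (4) and the first part of Lemma C.3, w.h.p.
$$\mu(F)\le e^{-r_0^2/5}+e^{-M/2}\le e^{-c_1M},$$
where $c_1>0$ depends only on $\Gamma$. Lemmas C.3 and C.4 give $\mu(e^{-\lambda h_B})\le e^{M^{4/5}}+1$ w.h.p. By Hölder's inequality,
$$\mu(|e^{-h_B}-1|;F)\le\mu(F)+\mu(e^{-\lambda h_B})^{1/\lambda}\mu(F)^{1-1/\lambda}\longrightarrow0$$
in probability.

*Off $F$.* Here $-h_i\le M$ for every $i\in B$. For $t\le2M/b$ we have $e^t\le1+t+\frac12t^2\sqrt d$. At each point, $\min\{-h_i,M\}$ has nonpositive mean and second moment at most $V^2$. Therefore
$$\mathbb E_B\big[e^{-2h_B}\mathbf 1_{F^c}\big]\le\Big(\mathbb E_i\,e^{2\min\{-h_i,M\}/b}\Big)^b\le e^{2\sqrt d\,V^2/b}.$$
In the original coordinates, the average of $\mu$ over $y$ is $p_*$. Since $\sqrt d/b\to0$, (5) gives
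$$\mathbb E\mu(e^{-2h_B};F^c)=O(1),\qquad\mathbb E\mu(h_B^2)\le\frac{\sigma^2}{\alpha b}.$$
The inequality $|e^{-h}-1|\le|h|(1+e^{-h})$ and Cauchy–Schwarz give $\mathbb E\mu(|e^{-h_B}-1|;F^c)=O(b^{-1/2})$.

Combining the two parts, $\mathrm{TV}(R_y^B,R_y)\le\mu(|e^{-h_B}-1|)\to0$ in probability. This proves the first claim.

*The chain.* Start SPS and the full-batch sampler at the same point. While they agree, use the same $y_k$ and a maximal coupling of $\mathbb E_BR^B_{y_k}$ with $R_{y_k}$. If the initial law is $p_*$, the full-batch chain is stationary, so the chains separate within $K$ iterations with probability at most $K\delta_d$.

The coupled process started from $p_0$ has KL divergence $H_0$ from the one started from $p_*$. By Lemma D.4, its separation probability is at most $(H_0+\log2)/\log(1/(K\delta_d))$. Lemma D.3 and Pinsker's inequality bound the error of the full-batch chain by the remaining term. ∎

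## Appendix D. Auxiliary Lemmas

**Lemma D.1** (Bobkov and Ledoux, 2000; Bakry et al., 2014). *A probability measure $\nu$ that is $\lambda$-strongly log-concave on a convex set satisfies the LSI with constant $\lambda$. For a probability measure $\rho\propto e^h\nu$ with $h$ locally Lipschitz,*
$$\frac\lambda2W_2^2(\rho,\nu)\le\mathrm{KL}(\rho\|\nu)\le\frac1{2\lambda}\,\rho(\|\nabla h\|^2).$$

**Lemma D.2** (Poincaré, Herbst and Holley–Stroock; Bakry et al., 2014, Chapter 5). *Let $\nu$ satisfy the LSI with constant $\alpha$. Then $\mathrm{Var}_\nu(\phi)\le\nu(\|\nabla\phi\|^2)/\alpha$, and every $S$-Lipschitz $\phi$ satisfies $\nu(e^{\phi-\nu(\phi)})\le e^{S^2/(2\alpha)}$. For bounded $\psi$, the measure proportional to $e^{-\psi}\nu$ satisfies the LSI with constant $\alpha e^{-(\sup\psi-\inf\psi)}$.*

**Lemma D.3** (Chen et al., 2022, Theorem 3 and its proof). *Under [A2], with $\gamma=\mathcal N(0,\eta I)$,*
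$$\mathrm{KL}(p*\gamma\,\|\,p_**\gamma)\le\frac{\mathrm{KL}(p\|p_*)}{1+\alpha\eta}.$$
*One full-batch iteration divides $\mathrm{KL}(\cdot\|p_*)$ by at least $(1+\alpha\eta)^2$.*

**Lemma D.4.** *For probability measures $P,Q$ and an event $E$ with $Q(E)<1$,*
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.$$

*Proof.* Data processing with the indicator of $E$ gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. ∎
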